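# Optimal Constraint Tightening for Uncertainty Compensation-Based MPC With Actuator Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the constraint tightening in uncertainty compensation-based model predictive control (UC-MPC) can be when all inputs pass through the same known, stable actuator with unit DC gain and a small mean lag $\tau$. We consider stabilizable linear systems with exact state measurements and a matched uncertainty that starts from zero and is bounded in amplitude and rate. With an ideal actuator, the state tightening of UC-MPC can approach zero while its input tightening approaches the amplitude bound. With lag, we show that the least excess over these ideal values is of order $\tau$ for linear compensators, a class that contains the $\mathcal L_1$ adaptive controller of UC-MPC. For arbitrary causal compensators it is of order $\tau^2$, and an explicit nonlinear design attains this order. For single-input minimum-phase systems of relative degree two, we also find the exact asymptotic trade-off when the spare input is much larger than $\tau^2$ and much smaller than $\tau$. A case study computes the gap between linear and nonlinear compensation for single and double integrators.

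## I. Introduction

A constrained controller has to hold back part of its state and input ranges to absorb uncertainty, and whatever it holds back is unavailable for planning. In **robust or tube MPC**, this reserve is computed from an invariant set for the error between the actual and nominal systems [1].

**Uncertainty compensation-based constrained control** shrinks the reserve by estimating the uncertainty and canceling it [2]. The UC-MPC framework of Tao, Zhao, Kolmanovsky and Hovakimyan [3] uses an $\mathcal L_1$ adaptive controller ($\mathcal L_1$AC) for this purpose and derives a separate bound for each state and input. By [3, Remark 3], for matched uncertainty the state bounds can be brought arbitrarily close to zero and the input bounds arbitrarily close to the uncertainty amplitude. The extension [4] adds attenuation of unmatched disturbances and recursive feasibility. Both works use an ideal actuator, and the flight example in [3] is obtained by removing the actuator dynamics. The uncertainty in [3] is also assumed Lipschitz in time, although that constant enters none of the bounds. We show that once the actuator is restored, this constant determines the best possible tightening.

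**Limits on disturbance rejection** are known in related settings. Seeber and Andritsch [5] attain the optimal accuracy $LT^2$ for a sampled integrator with period $T$ and disturbance slope $L$, provided that the input limit exceeds the disturbance amplitude by more than $LT$. Zapf et al. [6] obtain the optimal order $T^3$ for a sampled double integrator with unrestricted input. Our main interest is the opposite regime, where the spare input is smaller than the change of the disturbance during one lag. Nonlinear controllers are known to outperform linear ones in some peak-to-peak problems with amplitude-bounded disturbances [7]. The gap found here occurs for every stabilizable plant and grows without bound as the lag decreases.

**Contribution:** We study a matched uncertainty that is initially zero and has amplitude bound $b$ and rate bound $l$. The state is measured exactly, and the actuator is known, is common to all channels, and has a small mean lag $\tau$. Write $b+\delta$ for the input tightening.

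- Every causal compensator obeys a closed-form inequality between its state and input tightening. Linear compensators, including time-varying ones, obey a second inequality that is much more restrictive for small $\tau$ (Theorem 1).
- The least excess tightening is $\Theta(\tau^2)$ in general and $\Theta(\tau)$ for linear compensators, which have a sharp threshold at $\delta=l\tau$. For excess budgets between these orders, one nonlinear design attains the optimal order in all states at once (Theorem 2).
- For a single-input minimum-phase system of relative degree two with high-frequency gain $\kappa$, the least output tightening is asymptotic to $|\kappa|l^2\tau^4/(16\delta)$ when $\tau^2\ll\delta\ll\tau$ (Theorem 3).

The lower bounds adapt two classical tools: averaging a controller over time shifts [8], and evaluating Laplace transforms at a real point [9].

*Notations*: For a signal, $\|\cdot\|$ is the $\mathcal L_\infty$ norm. For a transfer function it is the induced, or $\mathcal L_1$, norm. A transfer function written before a signal acts by convolution. We write $t_+=\max\{t,0\}$ and $B^\dagger=(B^\top B)^{-1}B^\top$. The positive constants $c$ and $C$ may change between occurrences. They, and the constants in $O(\cdot)$, may depend on the plant, feedback gain, actuator shape and uncertainty bounds, but not on $\tau$, $\sigma$, $\delta$ or $\varepsilon$.

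## II. Problem Statement

Consider the system of [3] with an actuator $G_\tau$, together with its nominal model:
$$
\dot x=Ax+B\big(G_\tau u+f(t,x)\big)+B_uw,\qquad \dot x_{\rm n}=Ax_{\rm n}+BG_\tau u_{\rm n}.
$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $B$ has full column rank, $B_u^\top B=0$, and $(A,B)$ is stabilizable. As in UC-MPC, the nominal trajectory starts at $x(0)$ and is planned independently of the uncertainty.

Except in Remark 3, we take $w=0$. With $e=x-x_{\rm n}$, $v=u-u_{\rm n}$ and $d(t)=f(t,x(t))$, we have
$$
\dot e=Ae+B(G_\tau v+d),\tag{1}
$$
where $e$ and $v$ vanish before time zero.

**Assumption 1.** The actuator is $G_\tau(s)=G(\tau s)$, where the scalar function $G$ is the Laplace transform of a real signed measure $g$ on $[0,\infty)$ with
$$
\int g(dt)=\int t\,g(dt)=1,\qquad \mu_k\triangleq\int t^k|g|(dt)<\infty\quad(0\le k\le3).
$$

Examples are the lag $G=1/(1+s)$, the delay $G=e^{-s}$, and the possibly underdamped servo $G=1/(1+s+as^2)$ with $a>0$.

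**Assumption 2.** The uncertainty ranges over the set $\mathcal D$ of signals that vanish for $t\le0$ and whose components $d_j$ are bounded by $b_j>0$ and Lipschitz with constant $l_j>0$.

A *compensator* is any causal map $d\mapsto v$. Causality means that uncertainties agreeing up to time $t$ produce inputs agreeing almost everywhere (a.e.) up to time $t$. A compensator is *linear* if it is a linear causal map on the span of $\mathcal D$. It *achieves* $(\rho,\delta)\in\mathbb R_+^n\times\mathbb R_+^m$ if, for all $d\in\mathcal D$,
$$
\|e_i\|\le\rho_i\quad(1\le i\le n),\qquad \|v_j\|\le b_j+\delta_j\quad(1\le j\le m).\tag{2}
$$
These bounds define the boxes that UC-MPC subtracts from the state and input constraint sets. The *excess* of the pair is the largest of the numbers $\rho_i$ and $\delta_j$. Our goal is to find how small the excess and the individual bounds can be.

**Remark 1.** Fix the nominal trajectory and take $f(t,x)=d(t)$. Then any well-posed deterministic feedback law defines a compensator. For the zero nominal trajectory, the $\mathcal L_1$AC of [3] defines a linear one for every choice of gain, filter and sampling time, because its predictor and estimation law are linear.

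## III. Overview of the Trade-Off

We first describe the mechanism informally, for one channel and $\delta=0$. Suppose that $d$ has rested at $b-p$ and then rises to $b$ at full rate. The compensator can at best switch its command to $-b$ immediately. The actuator then falls short by an area $\tau p$, while the finite slope of $d$ returns an area $p^2/(2l)$. The difference is largest at $p=l\tau$, where it equals
$$
\eta\triangleq l\tau^2/2.\tag{3}
$$
The plant therefore has to absorb an impulse of size $\eta$.

Away from the amplitude bound, the lag can be offset by the lead term $-\tau\dot d$. A linear compensator responds to a ramp in the same way at every level. Since it cannot afford the lead near the bound, it cannot use it anywhere, and it accumulates an area $2b\tau$ as $d$ crosses its range. Our design keeps the lead, but limits the lead time to the time that the uncertainty needs to reach its bound.

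## IV. Limits on the Uniform Performance Bounds

A compensator can gain some input authority by shifting the equilibrium within the state tube. To account for this, define
$$
\Delta_j\triangleq\delta_j+\sum_{k=1}^n|(B^\dagger A)_{jk}|\,\rho_k .
$$

**Theorem 1.** *Under Assumptions 1 and 2, suppose that a compensator achieves $(\rho,\delta)$. Let $\lambda>0$ not be an eigenvalue of $A$, suppose that $z\triangleq G(\tau\lambda)\in(0,1)$, and set $H=(\lambda I-A)^{-1}B$.*

*(a) If $l_j\ln(1/z)\le2b_j\lambda$ for all $j$, then for every $i$,*
$$
2\rho_i\ge\sum_{j=1}^m|H_{ij}|\left[\frac{l_j}{\lambda}(1-z+z\ln z)-z\Delta_j\right].\tag{4}
$$

*(b) If the compensator is linear, then for every $i$,*
$$
2\rho_i\ge\sum_{j=1}^m|H_{ij}|\left[\frac{l_j}{\lambda}(1-z)\big(1-e^{-2b_j\lambda/l_j}\big)-z\Delta_j\right].\tag{5}
$$

Theorem 1 does not require a small lag. When $\tau\lambda$ is small, $1-z\approx\tau\lambda$, whereas $1-z+z\ln z\approx(\tau\lambda)^2/2$. This produces the two different orders. All proofs are given in the appendix.

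**Remark 2.** The condition $d(0)=0$ excludes a start-up transient that no compensator could avoid. If $d_j$ could jump to $\pm b_j$ at time zero, transforming (1) would give $\rho_i\ge\sum_j|H_{ij}|[(1-z)b_j-z\delta_j]$. Inequalities (4) and (5) instead come from the behavior at arbitrarily late times.

## V. Optimal Tightening via Nonlinear Compensation

We keep the structure of UC-MPC,
$$
v=Ke+u_{\rm a},\qquad A+BK\ \text{Hurwitz},\tag{6}
$$
and change only the way $u_{\rm a}$ is generated.

**Algorithm 1: Compensation with limited lead.** Choose a recovery time $\sigma\in[\tau,1]$. In each input channel, with the index $j$ omitted:

1. Compute the estimate $\hat d=(1+\tau s)^{-2}d$.
2. Set $v_0=-\hat d-T(\hat d)\,\dot{\hat d}$, where $T(q)=\min\{3\tau,(b-|q|)/l\}$.
3. Set $E=1-G_\tau/(1+\sigma s)$ and $Q=(1+\sigma s)^{-1}\sum_{k=0}^{n-1}E^k$.
4. Apply $u_{\rm a}=v_0-Q(d+G_\tau v_0)$.

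The signal $d=B^\dagger(\dot e-Ae)-G_\tau v$ enters only through strictly proper filters, so the measured state need not be differentiated.

Let $r_i\le n$ be the least $r$ for which row $i$ of $A^{r-1}B$ is nonzero. If there is no such $r$, then $e_i\equiv0$ and we disregard that state.

**Lemma 1.** *Under Assumptions 1 and 2, for all sufficiently small $\tau$ and all $\sigma\in[\tau,1]$, the law (6) with Algorithm 1 achieves*
$$
\rho_i=C\tau^2\sigma^{r_i-1},\qquad \delta_j=C\tau^2/\sigma .
$$

**Theorem 2.** *Under Assumptions 1 and 2, there are $c,C>0$ such that the following hold for all sufficiently small $\tau$.*

*(a) The infimum of the achievable excess lies in $[c\tau^2,C\tau^2]$. Over linear compensators it lies in $[c\tau,C\tau]$.*

*(b) Let $C\tau^2\le\varepsilon\le c\tau$. Every achievable pair with excess at most $\varepsilon$ satisfies*
$$
\rho_i\ge c\,\tau^{2r_i}/\varepsilon^{\,r_i-1}\quad\text{for all }i.
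$$
*For a suitable $\sigma$, Algorithm 1 achieves excess at most $\varepsilon$ and $\rho_i\le C\tau^{2r_i}/\varepsilon^{\,r_i-1}$ for all $i$ simultaneously.*

*(c) Fix $\theta\ge0$, on which the constants and the range of $\tau$ may depend. Consider linear compensators with $\delta_j\le\theta l_j\tau$ for all $j$. If $\theta<1$, all of them have $\max_i\rho_i\ge c\tau$. If $\theta>1$, one of them has $\max_i\rho_i\le C\tau^2$.*

A designer who can spare somewhat more than $l_j\tau$ in each input can thus obtain a second-order tube with a linear filter. Algorithm 1 obtains such a tube with only $O(\tau^2)$ of spare input.

For relative degree two, the constant can also be identified. Let $m=1$ and $y=C_ye$ for a row vector $C_y$. Let $\rho^*(\tau,\delta)$ be the infimum of $\sup_{d\in\mathcal D}\|y\|$ over compensators that achieve $(\rho,\delta)$ for some $\rho$. We consider the limit
$$
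\delta/\tau\to0,\qquad \tau^2/\delta\to0.\tag{7}
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $m=1$. Suppose that $C_yB=0$, that $\kappa\triangleq C_yAB\ne0$, and that $\begin{bmatrix}sI-A&B\\C_y&0\end{bmatrix}$ is invertible for $\operatorname{Re}s\ge0$. Then, in the limit (7),*
$$
\rho^*(\tau,\delta)=(1+o(1))\,\frac{|\kappa|\,l^2\tau^4}{16\,\delta}.
$$

The leading term does not involve the amplitude $b$, and it depends on the actuator only through its mean lag. Unlike Algorithm 1, the compensator used to approach this constant is idealized in that it uses $\dot d$ without filtering.

**Remark 3.** The lower bounds also apply to the full uncertainty class of [3], which contains $f(t,x)=d(t)$ with $w=0$. Lemma 1 applies to a state-dependent $f$ with $f(0,x(0))=0$ on any initial time interval where $x$ and $u$ remain in their compact constraint sets. One takes $l_j=l_{f_j}+L_{f_j}\sup\|\dot x\|_\infty$, with the Lipschitz constants of [3]. Since $B^\dagger B_u=0$, an unmatched disturbance does not affect the reconstruction of $d$. It adds the response of the linear loop closed by $K$, as in [3]. We make no optimality claim about that additional term.

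## VI. Case Study

For the single and double integrators, the optimal linear performance can be computed as well.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $m=1$.*

*(a) Let $\dot e=G_\tau v+d$, $G=1/(1+s)$, $\delta=0$ and $3l\tau\le b$. The least achievable $\rho$ is exactly $l\tau^2/4$. Over linear compensators it is exactly $b\tau$.*

*(b) Let $\ddot y=G_\tau v+d$, with $e=(y,\dot y)$. In the limit (7), the infimum of the achievable bounds on $y$ over linear compensators is $(1+o(1))\,b^2\tau^2/\delta$.*

The values in (a) are the limits of the bounds (4) and (5) as $\lambda\to0$, so the factor 2 in those inequalities cannot be reduced. For a sense of scale, take $b=1.44$ and $l=0.4\pi b$, the amplitude and rate of the sinusoidal uncertainty term in [3], and let $\tau=0.05$. The best linear tube for the integrator has radius $0.072$. The optimal radius is about $0.00113$, smaller by a factor of about 64.

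For the double integrator, part (b) and Theorem 3 show that the ratio is asymptotic to $(4b/(l\tau))^2$. In both examples the leading linear bound is independent of $l$, so a linear compensator gains nothing from the rate bound in these regimes.

## VII. Conclusion

We quantified how closely the ideal tightening of UC-MPC can be approached through a fast, known actuator, for a matched uncertainty that starts from zero and has bounded amplitude and rate. No choice of linear estimator or filter gives an excess better than first order in the lag. Limiting the lead time near the amplitude bound gives second order, and no causal compensator improves on this order. The constructions rely on exact measurements and an exact actuator model. Their performance under noise or an uncertain lag remains open.

## Appendix

We begin with two auxiliary lemmas.

**Lemma 2.** *Let $P$ be the transform of a signed measure on $[0,\infty)$ with mass 1, mean $a$, and finite absolute moments up to order three. Set $R(s)=[1-(1+a\tau s)P(\tau s)]/s^2$. There are constants $C$ and $\beta$, depending only on $P$, such that*
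$$
\left\|\frac{1-P(\tau s)}{s}\right\|\le C\tau,\qquad \|R\|\le C\tau^2,\qquad \left\|\frac{R-\beta\tau^2}{s}\right\|\le C\tau^3 .
$$

*Proof.* By scaling time, we may take $\tau=1$. The kernels of $(1-e^{-ts})/s$ and $(e^{-ts}-1+ts)/s^2$ are $1_{[0,t]}$ and $(t-\cdot)_+$ on $[0,\infty)$. Integrating against the measure shows that $(1-P)/s$ and $(P-1+as)/s^2$ have integrable kernels with finite first absolute moments. The same then holds for
$$
R=a(1-P)/s-(P-1+as)/s^2 .
$$
With $\beta=R(0)$, the kernel of $(R-\beta)/s$ is minus the tail integral of the kernel of $R$, and is therefore integrable. ∎

**Lemma 3.** *Suppose that a compensator achieves $(\rho,\delta)$.*

*(a) Let $d^*:\mathbb R\to\mathbb R^m$ obey the amplitude and rate bounds and equal a constant $\bar d$ for $t\le0$. Then (1), considered on all of $\mathbb R$ with $d=d^*$, has a solution $(e,v)$ that obeys (2) and equals a constant $(\bar e,\bar v)$ for $t<0$. Moreover, $A\bar e+B(\bar v+\bar d)=0$, and hence*
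$$
|\bar v_j+\bar d_j|\le\Delta_j-\delta_j.\tag{8}
$$

*(b) Suppose that the compensator is linear, and let $d_j^*=\nu_j\min\{l_jt_+,2b_j\}$ with $\nu_j\in\{\pm1\}$. Then (1) with $d=d^*$ has a bounded solution that vanishes for $t<0$ and satisfies $\|e_i\|\le2\rho_i$ and $\nu_j(v_j+d_j^*)\ge-\Delta_j$ a.e.*

*Proof.* (a) Let $t_0=\max_jb_j/l_j$ and $\chi(t)=\min\{t_+/t_0,1\}$. For $a\ge t_0$, the signal $\chi(t)d^*(t-a)$ lies in $\mathcal D$. Denote its response by $(e^a,v^a)$. Up to time $a$, this agrees with the response $(e^\infty,v^\infty)$ to $\chi\bar d$. For integers $N\ge t_0$, define
$$
(e_N,v_N)(t)=\frac1{N^2}\sum_{k=1}^{N^2}(e^{a_k},v^{a_k})(t+a_k),\qquad a_k=N+\frac kN.\tag{9}
$$
These averages obey (2). They solve (1) with a bounded uncertainty that equals $d^*$ on $[t_0-N,\infty)$. In particular, the $e_N$ have a common Lipschitz constant.

Along a subsequence, $e_N\to e$ locally uniformly and $v_N\to v$ weak-* in $\mathcal L_\infty(\mathbb R)$. Convolution with a finite measure is weak-* continuous. Thus the limit solves (1) with $d=d^*$ and obeys (2).

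Let $\phi$ be smooth with compact support in $(-\infty,0)$, and put $F(a)=-\int\phi(t-a)v^\infty(t)\,dt$. Both $F$ and $F''$ are bounded. Causality and a Riemann sum estimate give
$$
\int\dot\phi\,v_N\,dt=\frac1{N^2}\sum_kF'(a_k)=\frac{F(2N)-F(N)+O(1)}{N}\to0.
$$
Hence $v$ is a.e. constant on $t<0$, and the same argument applies to $e$. Equation (1) on $t<0$ gives the equilibrium relation. Multiplying it by $B^\dagger$ gives (8).

(b) Now let $(e^a,v^a)$ be the response to $d^*(\cdot-a)$, which is twice an element of $\mathcal D$. Along a subsequence, (9) converges to a bounded solution $(e,v)$ that vanishes for $t<0$ and has $\|e_i\|\le2\rho_i$.

Fix $t_1>0$ and set $\bar d_j=\nu_jb_j-d_j^*(t_1)$, so that $|\bar d_j|\le b_j$. For $a\ge t_0$, the signal
$$
\chi(t)\bar d+d^*(\min\{t-a,t_1\})
$$
lies in $\mathcal D$. By linearity and causality, it produces the input $v^\infty+v^a$ up to time $a+t_1$, where $(e^\infty,v^\infty)$ is the response to $\chi\bar d$.

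Along a further subsequence, the corresponding averages of $(e^\infty,v^\infty)$ converge. The argument in (a), now with $\phi$ of arbitrary compact support, shows that their limit is a constant $(\bar e,\bar v)$ obeying (8). Therefore $|\bar v_j+v_j(t)|\le b_j+\delta_j$ for a.e. $t\le t_1$. With (8), this gives
$$
\nu_jv_j(t)\ge-\nu_jd_j^*(t_1)-\Delta_j .
$$
Letting $t_1\downarrow t$ through the rationals completes the proof. ∎

### A. Proof of Theorem 1

Write $\langle h\rangle=\lambda\int_0^\infty e^{-\lambda t}h(t)\,dt$. Any bounded solution of (1) that vanishes for $t<0$ satisfies
$$
\langle e\rangle=H\big(z\langle v\rangle+\langle d\rangle\big).\tag{10}
$$
Fix $i$, and choose signs $\nu_j$ with $\nu_jH_{ij}=|H_{ij}|$.

(a) Let $p_j=(l_j/\lambda)\ln(1/z)\le2b_j$. Apply Lemma 3(a) to
$$
d_j^*=\nu_j\big(b_j-p_j+\min\{l_jt_+,p_j\}\big).
$$
By (2) and (8), $\nu_j(v_j-\bar v_j)\ge-p_j-\Delta_j$. Also,
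$$
\nu_j\langle d_j^*-\bar d_j\rangle=\frac{l_j}{\lambda}\big(1-e^{-\lambda p_j/l_j}\big)=\frac{l_j}{\lambda}(1-z).
$$
Apply (10) to the deviations from equilibrium. Since $\langle e_i-\bar e_i\rangle\le2\rho_i$, we obtain (4).

(b) For the solution in Lemma 3(b),
$$
\nu_j\big(z\langle v_j\rangle+\langle d_j^*\rangle\big)\ge(1-z)\nu_j\langle d_j^*\rangle-z\Delta_j,
$$
and $\nu_j\langle d_j^*\rangle=(l_j/\lambda)(1-e^{-2b_j\lambda/l_j})$. Substitution in (10) gives (5). ∎

### B. Proof of Lemma 1

Consider one channel. The filter in step 1 has a nonnegative kernel of mass 1, so $|\hat d|\le b$ and $|\dot{\hat d}|\le l$. The definition of $T$ then gives $|v_0|\le b$.

Let $N(q)=\int_0^q(3\tau-T(q'))\,dq'$. Then $|N|\le\frac92l\tau^2$ on $[-b,b]$, and
$$
v_0=-(1+3\tau s)\hat d+sN(\hat d).
$$
Apply Lemma 2 to $P=G/(1+s)^2$, whose mean is 3. This gives
$$
d+G_\tau v_0=sS,\qquad S=R\dot d+G_\tau N(\hat d),\qquad \|S\|\le C\tau^2 .
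$$

Step 3 uses the familiar construction of a higher-order filter by repeated correction of the residual: $1-G_\tau Q=E^n$. We have $\|E\|\le1+\mu_0$, $\|E/s\|\le C\sigma$ and $\|sQ\|\le C/\sigma$. Consequently, $\|u_{\rm a}\|\le b+C\tau^2/\sigma$. For $1\le r\le n$, the final residual satisfies
$$
\xi\triangleq d+G_\tau u_{\rm a}=sE^nS=s^rS_r,\qquad S_r=(E/s)^{r-1}E^{n-r+1}S,
$$
with $\|S_r\|\le C\tau^2\sigma^{r-1}$.

Now collect the channels. Let $H_m=(sI-A-BK)^{-1}B$ and $J=(1-G_\tau)KH_m$. For small $\tau$,
$$
\|J\|\le\|(1-G_\tau)/s\|\,\|sKH_m\|\le C\tau\le1/2 .
$$
Equations (1) and (6) therefore give
$$
e=H_m\big(\xi-(1-G_\tau)Ke\big)=H_m(I+J)^{-1}\xi,\qquad\|(I+J)^{-1}\|\le2.\tag{11}
$$
State feedback preserves $r_i$, so row $i$ of $s^{r_i}H_m$ is stable and proper. Hence $\|e_i\|\le C\|S_{r_i}\|\le C\tau^2\sigma^{r_i-1}$. Finally, $\|Ke\|\le C\tau^2\le C\tau^2/\sigma$, which gives the input bound. ∎

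### C. Proof of Theorem 2

(b) Since $G(q)=1-q+O(q^2)$ as $q\downarrow0$, there is $q_0>0$ such that $0<\tau\lambda\le q_0$ implies
$$
0<z<1,\qquad \ln(1/z)\le2\tau\lambda,\qquad 1-z+z\ln z\ge(\tau\lambda)^2/4 .
$$
The side condition of Theorem 1(a) then holds once $l_j\tau\le b_j$ for all $j$. Expanding $H$ in powers of $1/\lambda$ gives a number $\lambda_0$, larger than the spectral radius of $A$, such that $\sum_j|H_{ij}|\ge c\lambda^{-r_i}$ for $\lambda\ge\lambda_0$.

If the excess is at most $\varepsilon$, then $\Delta_j\le C_0\varepsilon$ with $C_0=1+\|B^\dagger A\|_\infty$. Take
$$
\lambda=\frac{8C_0\varepsilon}{\tau^2\min_jl_j}.
$$
For suitable constants in the stated range of $\varepsilon$, this lies in $[\lambda_0,q_0/\tau]$. Every bracket in (4) is then at least $C_0\varepsilon$. Thus $\rho_i\ge c\varepsilon(\tau^2/\varepsilon)^{r_i}$.

Conversely, Lemma 1 gives excess at most $C_1\tau^2/\sigma$ for some constant $C_1$. Choosing $\sigma=C_1\tau^2/\varepsilon\in[\tau,1]$ proves the upper bounds.

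(c) Let $\theta<1$. Fix $\lambda\ge\lambda_0$ with $e^{-2b_j\lambda/l_j}\le(1-\theta)/3$ for all $j$. Since $(1-z)/\lambda=\tau+O(\tau^2)$, for small $\tau$ each bracket in (5) is at least
$$
(1-\theta)l_j\tau/3-C_0\max_k\rho_k .
$$
Any nonzero row of $H$ now gives $\max_k\rho_k\ge c\tau$.

Let $\theta>1$. Fix $a>0$ with $1+2a<\theta$, and use (6) with
$$
u_{\rm a}=-\frac{1+(1+2a)\tau s}{(1+a\tau s)^2}\,d.
$$
Then $\|u_{{\rm a},j}\|\le b_j+(1+2a)l_j\tau$. Lemma 2 with $P=G/(1+as)^2$ gives $\xi=sR\dot d$. By (11), $\|e\|\le C\tau^2$, and so $\|v_j\|\le b_j+\theta l_j\tau$ for small $\tau$.

(a) Since $B\ne0$, some state has $r_i=1$. Part (b) with $\varepsilon=C\tau^2$ gives both general bounds. Part (c) with $\theta=1/2$ and $\theta=2$ gives both linear bounds. ∎

### D. Proof of Theorem 3

Rescale $C_y$ so that $\kappa=1$. We use the standard normal form (see, e.g., [10]): under the hypotheses of the theorem, there are linear coordinates $(y,\dot y,\zeta)$ in which
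$$
\ddot y=\alpha_1\dot y+\alpha_0y+C_\zeta\zeta+G_\tau v+d,\qquad \dot\zeta=A_\zeta\zeta+B_\zeta y,
$$
with $A_\zeta$ Hurwitz. Put $W=\alpha_0+C_\zeta(sI-A_\zeta)^{-1}B_\zeta$. In the notation (3), we must prove that $\rho^*\sim\eta^2/(4\delta)$. Note that (7) implies $\tau\to0$ and $\tau^3=o(\eta^2/\delta)$.

*A test function.* For $t_*>0$ and $h=2\mu_1\tau$, define
$$
\Phi(t)=\begin{cases}t_*+h-t,&0\le t\le t_*,\\ he^{-(t-t_*)/h},&t\ge t_*,\end{cases}\qquad \Phi_g(t)=\int\Phi(t+\tau a)\,g(da).
$$
The function $\Phi$ is decreasing and convex, with $\int_0^\infty\Phi''=1$ and $|\Phi'|\le\min\{1,\Phi/h\}$. Hence $|\Phi_g-\Phi|\le\mu_1\tau\Phi/h=\Phi/2$, and so $\Phi_g>0$. For $t\ge0$,
$$
\int_t^\infty(\Phi-\Phi_g)=\int\Big(\int_t^{t+\tau a}\Phi\Big)g(da)=\tau\Phi(t)+O(\tau^2),\tag{12}
$$
uniformly in $t$ and $t_*$. If $t_*/\tau\to\infty$, then $\Phi(0)\sim t_*$ and $I_\Phi\triangleq\int_0^\infty\Phi\sim t_*^2/2$. Time integrals below are over $[0,\infty)$.

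*Lower bound.* Consider a compensator guaranteeing $\|y\|\le\rho$. We may assume $\rho\le\eta^2/(4\delta)$, so that $\rho=o(\delta)$. Apply Lemma 3(a) in the normal coordinates to
$$
d^*=b-l\tau+\min\{lt_+,l\tau\},
$$
and denote deviations from equilibrium by tildes. At the equilibrium, $\bar v+\bar d=-W(0)\bar y$. Therefore
$$
\tilde v\ge-(l\tau+\Delta),\qquad \Delta\triangleq\delta+\|W\|\rho\sim\delta .
$$

Take $t_*=\eta/\delta$, which satisfies $t_*\to0$ and $t_*/\tau\to\infty$. We have $\int\Phi\,G_\tau\tilde v=\int\Phi_g\tilde v$ and $\int\Phi\tilde d\ge l\tau I_\Phi-\eta\Phi(0)$. Using $\Phi_g>0$ and (12) at $t=0$,
$$
\int\Phi\,(G_\tau\tilde v+\tilde d)\ge\eta\Phi(0)-\Delta I_\Phi-O(\tau^3)=(1+o(1))\frac{\eta^2}{2\delta}.
$$
On the other hand, $G_\tau\tilde v+\tilde d=\ddot{\tilde y}-\alpha_1\dot{\tilde y}-W\tilde y$, where $\|\tilde y\|\le2\rho$ and $\tilde y(0)=\dot{\tilde y}(0)=0$. Integration by parts bounds the same integral above by
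$$
2\rho\big(1+|\alpha_1|\Phi(0)+\|W\|I_\Phi\big)=2\rho\,(1+o(1)).
$$
This proves the lower bound.

*Upper bound.* Fix $\gamma\in(0,1)$, on which constants may now depend. Set $\delta'=(1-\gamma)\delta$ and $\varrho=(1+2\gamma)\eta^2/(4\delta')$. On $[-\varrho,\varrho]$, define a regularized version of the usual time-optimal braking curve,
$$
V(Y)=\sqrt{2\delta'(\varrho-Y)+\gamma^2\eta^2}-\gamma\eta .
$$
It decreases from $\eta$ to $0$ and satisfies $-VV'\le\delta'$ and $|V'|\le\delta'/(\gamma\eta)$. For $0\le d\le b$, put
$$
p=b-d,\qquad k(p)=\int_0^p(\tau-q/l)_+\,dq\in[0,\eta],\qquad \omega(d)=\min\{1,2d/b\}.\tag{13}
$$
Let $Y$ start from zero and solve
$$
\dot Y=\begin{cases}\omega(d)\,[V(Y)-k(b-d)],&d\ge0,\\ -\omega(-d)\,[V(-Y)-k(b+d)],&d\le0.\end{cases}
$$
The right side is Lipschitz in $(Y,d)$. It is nonpositive at $Y=\varrho$ and nonnegative at $Y=-\varrho$. Thus $|Y|\le\varrho$ and $|\dot Y|\le\eta$ for all time.

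Take $R$ and $\beta$ from Lemma 2 with $P=G$. Set $M=2+2|\beta|$, and let $\tau$ be small enough that $Ml\tau\le b/2$. Obtain $d_1$ by clipping $d$ at $\pm(b-(M+1)l\tau)$ and averaging the result over the preceding $\tau$ time units. Then
$$
\|d-d_1\|=O(\tau),\qquad |\dot d_1|\le l,\qquad |\ddot d_1|\le2l/\tau,
$$
and $\ddot d_1=0$ a.e. where $b-|d|<Ml\tau$. Define
$$
v_0=\ddot Y-d-\tau\dot d-\beta\tau^2\ddot d_1 .
$$

We first bound this input. By symmetry, it suffices to consider $d\ge0$. Almost everywhere on this set, $v_0=-d+T_1+T_2$, where
$$
T_1=\omega^2V'(V-k),\qquad T_2=-(\tau-\omega k')\dot d+\dot\omega(V-k)-\beta\tau^2\ddot d_1 .
$$
The bounds on $V$ give $-\delta'\le T_1\le\delta'/\gamma$.

Since $\omega=1$ wherever $k'\ne0$, the first term of $T_2$ has magnitude at most $\min\{p,l\tau\}$. The second has magnitude at most $2l\eta/b\le l\tau$, and the third at most $2|\beta|l\tau$. The last two terms vanish when $p<Ml\tau$. Hence $|T_2|\le\min\{p,b/2\}$, and for small $\delta$,
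$$
-b-\delta'\le v_0\le b/2+\delta'/\gamma\le b .
$$
Including the symmetric case, $\|v_0\|\le b+\delta'$.

Next, $G_\tau v_0+d=\ddot y_0$, where
$$
y_0=G_\tau Y+Rd-\beta\tau^2G_\tau d_1 .
$$
Lemma 2 gives $G_\tau Y=Y+O(\tau^3)$, $Rd=\beta\tau^2d+O(\tau^3)$ and $G_\tau d_1=d+O(\tau)$. Therefore $\|y_0\|\le\varrho+O(\tau^3)=O(\tau^2)$. Differentiating the definition of $y_0$ gives $\|\dot y_0\|=O(\tau^2)$.

Finally, choose
$$
Ke=-(\alpha_1+2)\dot y-(\alpha_0+1)y-C_\zeta\zeta .
$$
Then $A+BK$ is Hurwitz and $C_yH_m=(s+1)^{-2}$. Apply (6) with $u_{\rm a}=v_0+v_1$, where $v_1=2\dot y_0+y_0$. The residual is $\xi=\ddot y_0+G_\tau v_1$, so (11) gives $\|e\|=O(\tau^2)$. The first equality in (11) then yields
$$
y=y_0-\frac{s}{(s+1)^2}\,\frac{1-G_\tau}{s}\,(v_1+Ke)=y_0+O(\tau^3).
$$
Thus, eventually in the limit (7),
$$
\|v\|\le b+\delta'+O(\tau^2)\le b+\delta,\qquad \|y\|\le\frac{1+2\gamma}{1-\gamma}\,\frac{\eta^2}{4\delta}+O(\tau^3).
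$$
Since $\gamma$ was arbitrary, the upper bound follows. ∎

### E. Proof of Proposition 1

(a) Here $\Delta=0$, $H=1/\lambda$ and $z=1/(1+\tau\lambda)$. The side condition of Theorem 1(a) holds because $\ln(1/z)\le\tau\lambda$. Letting $\lambda\to0$ in (4) and (5) gives $\rho\ge l\tau^2/4$ and $\rho\ge b\tau$, respectively.

The linear compensator $v=-d$ gives $e=\tau G_\tau d$ and attains $b\tau$.

For the general bound, use (13) to define an odd function $N$ by $N(d)=\omega(d)[\eta/2-k(b-d)]$ for $d\ge0$. Set
$$
v=-d-\tau\dot d+\frac{d}{dt}N(d).
$$
Then $e=G_\tau N(d)$, so $\|e\|\le\eta/2=l\tau^2/4$. Almost everywhere on the set $d\ge0$,
$$
v+d=-(\tau-\omega k')\dot d+\dot\omega(\eta/2-k).
$$
When $p<b/2$, this has magnitude at most $\min\{p,l\tau\}$. Otherwise its magnitude is at most $l\tau+l\eta/b\le b/2\le p$. Hence $|v|\le d+p=b$, and the case $d\le0$ is symmetric.

(b) Here $B^\dagger A=0$, so $\Delta=\delta$. Let a linear compensator guarantee $\|y\|\le\rho$. Lemma 3(b) gives a solution for $d^*=\min\{lt_+,2b\}$ with $v\ge-d^*-\delta$ and $\|y\|\le2\rho$. Use the test function $\Phi$ with $t_*=2b\tau/\delta\to\infty$. Then
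$$
2\rho\ge\int\Phi''y=\int\Phi\,(G_\tau v+d^*)\ge\int(\Phi-\Phi_g)d^*-\delta\int\Phi_g .
$$
By Fubini's theorem and (12), the first integral on the right equals
$$
\int_0^{2b/l}l\big(\tau\Phi(t)+O(\tau^2)\big)\,dt\sim2b\tau t_* .
$$
Also $\delta\int\Phi_g\sim\delta t_*^2/2=b\tau t_*$. Thus $\rho\ge(1+o(1))b^2\tau^2/\delta$.

For the upper bound, take
$$
v(t)=-d(t)-\frac{\delta}{2b}\big(d(t)-d(t-t_*)\big),
$$
which satisfies $\|v\|\le b+\delta$. Let $\Lambda$ have the kernel $\tau(1-t/t_*)_+$ on $[0,\infty)$. Then $v=-(1+\tau s-s^2\Lambda)d$, and hence $y=Rd+G_\tau\Lambda d$, with $R$ from Lemma 2 for $P=G$. In particular, $\dot y$ is uniformly bounded. Since $\|\Lambda\|=\tau t_*/2$ and $\|(1-G_\tau)\Lambda\|\le C\tau\|s\Lambda\|=O(\tau^2)$, we conclude that
$$
\|y\|\le b\tau t_*/2+O(\tau^2)=b^2\tau^2/\delta+O(\tau^2).\qquad\blacksquare
$$
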